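# Estimating Model Performance When Covariates and Labels Keep Shifting: Errors Compound Quadratically

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed machine learning model faces a long sequence of distribution shifts, usually without new labels. Chen, Zaharia and Zou showed that its accuracy can be estimated after one *sparse joint shift* (SJS), in which the label and a few unknown features move together. They left changing data streams open. Chaining one-step guarantees gives an error bound exponential in the number $T$ of shifts. We determine the true dependence for binary labels. For well-conditioned streams that keep a bounded density ratio to the source, with $d$ discrete features and $n$ samples per step, the minimax error in high dimension is of order
$$\min\Big\{1,\;T^2\sqrt{\log d/n}\Big\}.$$
Thus label-free monitoring lasts for order $(n/\log d)^{1/4}$ shifts. The upper bound allows large shifts, lets every feature shift eventually, and needs no model of the source. The lower bound holds even when the source is known. We also show, for any number of classes, that sufficiently varied joint shifts identify the classes by themselves. In that case errors do not accumulate, and even source labels are unnecessary.

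## 1 Introduction

Estimating a model's performance on unlabeled data requires an assumption about how the data changed. The SJS model of Chen, Zaharia and Zou [1] assumes that the density ratio between target and source depends only on the label and on $m$ unknown features. Under a linear independence condition, they show that the target is identifiable and give a finite-sample estimator.

Their motivating application is monitoring, where the data shift repeatedly, and they name continuously changing streams as a limitation of their method [1, Appendix A]. There are two obvious ways to extend it. One is to compare today's data directly with the source. But the accumulated shift involves up to $Tm$ features and soon stops being sparse. The other is to treat yesterday's estimate as today's source. Then each step inverts a confusion matrix computed from the previous estimate, and the error bound grows by a constant factor per step.

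**A motivating example.** A lender validates a default model once. In the first month default rates move differently across regions, in the second across age groups, and in the third across occupations. Each month is an SJS, but after a few years no feature is untouched. For how long can the lender track the model's accuracy from unlabeled applications?

**Our contributions are:**

1. We prove that two SJS streams with a common source, whose feature distributions stay within $\varepsilon$, have joint distributions within $O(T^2\varepsilon)$. The exponent 2 is optimal (Theorems 1 and 2).
2. We give an estimator of the density ratios and of the performance shift, with a matching minimax lower bound (Theorems 3 and 4).
3. We show how the answer changes with the assumptions. Without a bounded density ratio to the source, the horizon can fall to order $\log n$ (Proposition 5). With sufficiently varied shifts it is exponential in $n$, with no labels at all (Theorem 6).

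**Related Work.**

**Sparse joint shift:** The closest work is [1]. Tasche [2] gives a measure-theoretic treatment with further identifiability results, and Amoukou et al. [3] give a reweighting method that is evaluated under SJS. These works concern a single source–target pair. We know of no earlier bound that is subexponential in the number of successive shifts.

**Online label shift:** Label shift [4] has been studied on streams [5, 6]. A composition of label shifts is again a label shift, so every batch can be compared with the source and nothing accumulates. This closure property fails for every sparsity level $1\le m<d$.

**Gradual domain adaptation:** For self-training along small Wasserstein steps, Kumar et al. [7] prove a bound exponential in $T$, and Wang et al. [8] improve it to a linear one. The latter contains the total path length, so it does not vanish as $n\to\infty$. Our steps may be large, and our bound vanishes with $n$. Theorem 4 shows that linear growth is impossible under SJS.

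**Latent classes and tools:** Roberts et al. [9] identify classes from unlabeled label-shifted domains using anchor regions. Theorem 6 needs no anchors, and its proof is related to the diagonalization arguments of Hu and Shum [10]. The $2\times2$ mixing matrices in our stability proof are those of the mutual contamination model [11]. Our estimator uses tests between convex hypotheses, following Le Cam, Birgé and [12, 13]. Our lower bound uses the $\chi^2$ method for mixtures [14].

## 2 Preliminaries and Problem Statement

**Prediction tasks and models.** The feature space is a known set $\mathcal X\subseteq[v]^d$, with $v,d\ge 2$. The label is $y\in\{0,1\}$, except in Section 5.2. We fix a classifier $f$ and write $\operatorname{acc}(P)=P(f(x)=y)$. A *slice of order $k$* is a nonempty subset of $\mathcal X$ obtained by fixing at most $k$ features. The confusion table of $P$ on a slice $C$ is
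$$A_P(C)=\big[P(x\in C,\ y=i,\ f(x)=j)\big]_{i,j}.$$

**Definition 1 (SJS stream).** Distributions $P_0,\dots,P_T$ form an *$m$-SJS stream* if
$$P_t(x,y)=w_t(x_{I_t},y)\,P_{t-1}(x,y),\qquad |I_t|\le m.$$
Write $W_t=w_1\cdots w_t$ and $W_0=1$. The stream has *overlap $B$* if $1/B\le W_t\le B$ everywhere, for all $t$. It is *$\gamma$-regular* if $\sigma_{\min}(A_{P_t}(C))\ge\gamma$ for all $t$ and all slices $C$ of order $6m$. Let $\mathcal S(m,B,\gamma)$ be the class of streams with both properties. Throughout, $m\ge1$.

Regularity is a quantitative form of the linear independence condition in [1, Theorem 3]. We impose it at each time and at order $6m$, where [1] uses order $2m$. Note that $B/\gamma\ge2$.

**Problem statement.** We observe $2n$ labeled samples from $P_0$ and $n\ge2$ unlabeled samples from each of $P_1,\dots,P_T$, all independent. The source, the sets $I_t$ and the weights are unknown. The goal is to estimate $W_t$ and the performance shift $\Delta_t=\operatorname{acc}(P_t)-\operatorname{acc}(P_0)$.

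## 3 How Errors Compound under Sparse Joint Shift

We first ask how far apart two streams can drift while their unlabeled data stay close. All proofs are in Appendix B.

### 3.1 Can errors grow exponentially?

For two streams, let $\varepsilon_0=\|P_0-P_0'\|_1$. For $t\ge1$, let $\varepsilon_t=\sum_x|P_t(x)-P_t'(x)|$ be the distance between the feature marginals.

**Theorem 1.** *Let $(P_t)\in\mathcal S(m,B,\gamma)$, and let $(P_t')$ be any $m$-SJS stream with overlap $B$. For an absolute constant $C$,*
$$\max_{t\le T}\|P_t-P_t'\|_1\le (B/\gamma)^{C}\Big(\sum_{t=0}^T\sqrt{\varepsilon_t}\Big)^2 .$$

The constant depends on neither $T$ nor $d$. In particular, $\varepsilon_t\le\varepsilon$ gives an error of $O(T^2\varepsilon)$.

Here is the idea. Wherever a step changes the label odds appreciably, the second stream must look like the first with a signed fraction $a$ of class 1 relabeled as 0, and a signed fraction $b$ of class 0 relabeled as 1. A step can amplify $a$ or $b$, but it preserves $ab/((1-a)(1-b))$. So the product $ab$ stays small, and a large error is essentially of one type. An error can then keep growing only by alternating between the two types, and regularity rules this out.

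### 3.2 Is quadratic growth necessary?

**Theorem 2.** *For each $m$ there are positive constants $B_0,\gamma_0,c,T_0$ such that the following holds. For $T\ge T_0$ and $0<\varepsilon\le c$, there are a classifier and two streams in $\mathcal S(m,B_0,\gamma_0)$, on $12m+1$ binary features, with $P_0=P_0'$, $\varepsilon_t\le\varepsilon$ for all $t$, and*
$$|\operatorname{acc}(P_T)-\operatorname{acc}(P_T')|\ge c\min\{1,T^2\varepsilon\}.$$

So errors do not simply add. In the construction, a shift of size $h$ changes an existing error $E$ by about $hE$, but shows up in the feature marginals only at order $h^2E$. Taking $h=\sqrt{\varepsilon/E}$ gives growth $\sqrt{\varepsilon E}$ per step, and hence $E\approx\varepsilon t^2$.

## 4 Shift Estimation along a Stream

### 4.1 A stream-level density matcher

To use Theorem 1, we fit the whole history at once. Split the source sample into two halves, and let $\widehat{\mathbb E}$ denote the average over the first.

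**Candidates.** Let $\mathcal W$ consist of the sequences $W=(W_t)$ with values in $[1/(2B),2B]$ whose steps depend on the label and $m$ features, and satisfy $|\log w_t|\le2\log B$ and $\log w_t\in(nT)^{-1}\mathbb Z$.

**Plausible sources.** Let $\Phi$ be the list of functions
$$W_t\mathbf 1\{x\in C,\,y=i,\,f(x)=j\}\qquad\text{and}\qquad|W_t-W_t'|,$$
over all $W,W'\in\mathcal W$, all $t,i,j$, and all slices $C$ of order $6m$. Put $\Lambda=\log(4|\Phi|/\delta)$ and $r=2B\sqrt{\Lambda/n}$. Call a distribution $Q_0$ *plausible* if $|\mathbb E_{Q_0}\phi-\widehat{\mathbb E}\phi|\le r$ for all $\phi\in\Phi$.

**Matching.** Let $H_W$ be the set of tuples $(Q_0,q_1,\dots,q_T)$ in which $Q_0$ is plausible and each $q_t$ is a distribution on $\mathcal X$ with
$$e^{-1/n}q_t(x)\le\sum_yW_t(x,y)Q_0(x,y)\le e^{1/n}q_t(x).$$
This set is compact and convex. Discard $W$ if $H_W$ is empty. Define the squared distance between tuples as the sum of the squared $\ell_1$ distances between their components.

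Whenever $H_W$ and $H_{W'}$ are at squared distance at least $32\Lambda/n$, test one against the other on the remaining data (Lemma 7). Output a candidate $\widehat W$ that loses no test, or $\widehat W\equiv1$ if there is none.

**Performance shift.** As in [1], return $\widehat\Delta_t=\widehat{\mathbb E}[(\widehat W_t-1)\mathbf 1\{f(x)=y\}]$.

**Theorem 3.** *For an absolute constant $C$ and every stream in $\mathcal S(m,B,\gamma)$, with probability at least $1-\delta$,*
$$\max_{t\le T}\Big(\mathbb E_{P_0}|\widehat W_t-W_t|+|\widehat\Delta_t-\Delta_t|\Big)\le (B/\gamma)^C\,T^2\sqrt{\frac{m\log d+v^m\log n+T^{-1}\log(1/\delta)}{n}} .$$

The estimator never has to learn a $d$-dimensional distribution, because convexity lets each test cover all plausible sources at once. Running it at each time $T$ with confidence parameter $\delta/(2T^2)$ gives an online guarantee valid at all times.

### 4.2 A matching lower bound

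**Theorem 4.** *For each $m$ there are positive constants $v_0,B_0,\gamma_0,c,C$ such that the following holds. If $T,d\ge C$ and $\log d\le n^{1/3}$, there are $\mathcal X\subseteq[v_0]^d$, a classifier and a source $P_0$ for which every estimator, even one that knows $P_0$, satisfies*
$$\Pr\Big(|\widehat\Delta_T-\Delta_T|\ge c\min\Big\{1,\ T^2\sqrt{\log(1+d/T)/n}\Big\}\Big)\ge\frac13$$
*on some stream in $\mathcal S(m,B_0,\gamma_0)$ with source $P_0$.*

Fix $m$, $v\ge v_0$, $B\ge B_0$ and $\gamma\le\gamma_0$. For $n\le d\le e^{n^{1/3}}$, Theorems 3 and 4 give the minimax rate $\min\{1,T^2\sqrt{\log d/n}\}$ up to constants. For any $d\ge T$ in the range of Theorem 4, they agree up to a factor $\sqrt{\log(nd)}$.

## 5 Shorter and Longer Horizons

### 5.1 Is overlap needed?

If only the individual steps are bounded, then $B$ can be exponential in $T$, and Theorem 3 covers order $\log n$ shifts. No estimator does better.

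**Proposition 5.** *For $T\ge18$ there are two $\gamma$-regular SJS streams, with $\gamma=3^{-6m}/5$ and $w_t\in[1/2,2]$, that have identical feature marginals, sources within total variation $e^{-T/18}$, and final accuracies differing by at least $0.1$.*

### 5.2 When do errors not accumulate?

Now allow $L\ge2$ classes. Consider a window $P_0,\dots,P_\tau$ of an $m$-SJS stream, with each step weight in $[1/B,B]$.

**Definition 2 (Revealing window).** The window is *$\gamma$-revealing* if there are times $L-1\le s<t\le\tau$ such that:

- **(a)** At every time and on every slice of order $2\tau m$, the confusion table $A$ satisfies $\sigma_{\min}(A)\ge\gamma$, and $\operatorname{tr}A\ge\operatorname{tr}(\Pi A)+\gamma$ for all permutation matrices $\Pi\ne I$.
- **(b)** For $r\in\{s,t\}$ and all $x$, the matrix $R_r(x)=[W_{r-j}(x,y)/W_r(x,y)]_{0\le j<L,\ y}$ satisfies $\sigma_{\min}(R_r(x))\ge\gamma$.
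- **(c)** Let $F_y(x)=W_t(x,y)/W_s(x,y)$. For $y\ne y'$, the ratio $F_y/F_{y'}$ varies by at least $\gamma$ on every slice of order $4(L-1)m$.

The trace condition says that $f$ beats its own relabelings, which fixes the names of the classes. For $L=2$, (b) says that two steps change the label odds everywhere. Condition (c) says that the change accumulated between them is not sparse.

**Theorem 6.** *There is an estimator that uses only $n$ unlabeled samples from each distribution in a $\gamma$-revealing window and, with probability at least $1-\delta$, estimates $\operatorname{acc}(P_\tau)$ to within $C\sqrt{\log(d/\delta)/n}$. Here $C$ depends only on $L,\tau,m,v,B,\gamma$.*

If every window of a stream is revealing, a union bound gives error $O(\sqrt{\log(dT/\delta)/n})$ at all times from $\tau$ to $T$. Neither labels nor overlap with the source are needed.

For an example with $m=1$ and $\tau=6$, start from uniform bits and let $f$ be the parity of 13 of them, correct with probability $0.9$ at every $x$. Cycle through six other bits $x_i$. Multiply the label odds by $e^{\alpha(1+x_i)}$ on odd passes and by its inverse on even passes, for a small fixed $\alpha>0$.

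## 6 Conclusion

Sparse joint shift supports label-free monitoring long after the accumulated shift has stopped being sparse. For binary labels with bounded overlap, the worst-case error is quadratic in the number of shifts. Two questions remain open: the worst-case growth for more than two classes, and whether a polynomial-time algorithm attains the quadratic rate.

## Appendix A. Limitations

The results are statistical: the estimator of Section 4 takes exponential time. Features are discrete, as in the finite-sample theorem of [1]. Since $\gamma$ is at most the mass of the smallest slice, the constants are typically exponential in $m$. We claim optimality only in $T$, $n$ and $d$. The lower-bound instances have linear constraints among their features, and the rate may be better for restricted families of sources.

## Appendix B. Proofs

Auxiliary notation is local to each proof, except that B.4 continues B.2.

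### B.1 Proof of Theorem 1

Here $\lesssim$ and $O(\cdot)$ hide factors $(B/\gamma)^{O(1)}$. Write $p_t(x)=(p_t^0(x),p_t^1(x))^\top$, where $p_t^y(x)=P_t(x,y)$. Regard $w_t(x)$ and $W_t(x)$ as diagonal matrices with entries $w_t^y$ and $W_t^y$. Primes refer to the second stream. Any product of consecutive step weights lies in $[B^{-2},B^2]$. Set
$$\mu(x)=P_0(x),\qquad D_t=p_t'-p_t,\qquad e_t=D_t^0+D_t^1,\qquad E_t=\|P_t-P_t'\|_1 .$$
Then $p_t^y\le B\mu$. Regularity implies that for every slice $Q$ of order $6m$ and every $\alpha\in\mathbb R^2$,
$$\gamma\|\alpha\|_2\le\sum_{x\in Q}|\alpha^\top p_t(x)|.\tag{1}$$
Put $\sigma_0=\varepsilon_0$, $\sigma_t=\varepsilon_{t-1}+\varepsilon_t$ and $S=\sum_t\sqrt{\sigma_t}\le2\sum_t\sqrt{\varepsilon_t}$. We show that $E_t\lesssim S^2$.

**Step 1: one shift.** The *cells* at time $t\ge1$ are the slices obtained by fixing the features in $I_t\cup I_t'$. They partition $\mathcal X$, and both step weights are constant on each. On a cell, put $h=w_t'^1-w_t'^0$ and $g_y=w_t'^y-w_t^y$. Then $D_t^y=w_t'^yD_{t-1}^y+g_yp_{t-1}^y$. Summing over $y$ gives
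$$hD_{t-1}^1+g_0p_{t-1}^0+g_1p_{t-1}^1=e_t-w_t'^0e_{t-1}.\tag{2}$$
By (1),
$$|g_0|+|g_1|\lesssim|h|E_{t-1}+\sigma_t,\qquad\text{and hence}\qquad E_t\lesssim E_{t-1}+\sigma_t.\tag{3}$$
This settles the case $S=0$.

Let $\lambda$ be a sufficiently large fixed power of $\gamma/B$. The hidden constants below do not depend on $\lambda$. If $S^2\ge\lambda^3$, then $E_t\le2\le 2S^2/\lambda^3$ and we are done. Otherwise we claim that $E_t\le S^2/\lambda^2$ for all $t$.

Suppose not, and truncate both streams at the first violation, which we rename $T$. Then $T\ge1$ and $E:=E_T=\max_tE_t$. With $\tau_t=\sqrt{\sigma_t/E}$, the choice of $T$ and (3) give
$$E\lesssim\lambda,\qquad\sum_t\tau_t\le\lambda .$$
We will derive $E\lesssim\sqrt\lambda\,E$, a contradiction.

**Step 2: mixing matrices.** Call a cell at time $t$ *active* if $|h|>\tau_t$. On an inactive cell, (3) gives
$$w_t'^1/w_t'^0=1+O(\tau_t),\qquad w_t'^y/w_t^y=1+O(\tau_tE).\tag{4}$$
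On an active cell, define
$$a=\frac{g_1}h,\qquad b=-\frac{g_0}h,\qquad M=\begin{pmatrix}1-b&a\\ b&1-a\end{pmatrix},\qquad M^+=w_t'Mw_t^{-1}.$$
By (3), $|a|+|b|\lesssim E$. Direct calculation gives $(w_t'^0,w_t'^1)M=(w_t^0,w_t^1)$. So the columns of $M^+$ also sum to one, and both $M$ and $M^+$ equal $I+O(E)$. At time 0, declare $\mathcal X$ to be a single active cell with $a=b=0$ and $M=M^+=I$.

For $x$ in an active cell at time $t\ge1$, consider the residual $\rho_t=p'_{t-1}-Mp_{t-1}$. Its coordinates sum to $e_{t-1}$, and by (2) its label-1 coordinate is $(e_t-w_t'^0e_{t-1})/h$. Also $p_t'-M^+p_t=w_t'\rho_t$. Set $\rho_0=D_0$, and $\rho_t=0$ on inactive cells. Define
$$z_t(x)=\|\rho_t(x)\|_1+\tau_tE\mu(x),\qquad Z(x)=\sum_tz_t(x).$$
Since $\sigma_t/|h|\le\tau_tE$ on active cells,
$$\sum_xz_t(x)\lesssim\tau_tE,\qquad\sum_xZ(x)\lesssim\lambda E.\tag{5}$$

Call $t$ a *visit* of $x$ if $x$ lies in an active cell at time $t$, and write $M_t,M_t^+$ for that cell's matrices. For any time $r$, let $s\le r$ be the latest visit of $x$, and put
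$$G_r(x)=(W_r'W_s'^{-1})\,M_s^+\,(W_rW_s^{-1})^{-1}.$$
Write $\tau_{s,r}=\sum_{j=s}^r\tau_j$. By (4) and the definition of the residual,
$$G_r=M_s^++O(E\tau_{s,r}),\qquad p_r'=G_rp_r+O(z_s).\tag{6}$$
Consequently, if $s<t$ are consecutive visits of $x$ and $\zeta=\sum_{j=s}^tz_j(x)$, then
$$(M_t-G_{t-1})p_{t-1}=O(\zeta),\qquad(M_t-M_s^+)p_{t-1}=O(\zeta).\tag{7}$$

**Step 3: an almost conserved quantity.** Let $\kappa(M)=M_{01}M_{10}/(M_{00}M_{11})$. It is unchanged by rescaling rows or columns. For matrices of the form $I+O(E)$, it satisfies $|\kappa(M)-\kappa(\widetilde M)|\lesssim E\|M-\widetilde M\|$.

We claim that if active cells $C$ and $C'$, at times $s<t$, intersect, then their values of $\kappa$ satisfy
$$|\kappa(C)-\kappa(C')|\lesssim E^2\tau_{s,t}.\tag{8}$$

Start from $C_0=C'$ and $t_0=t$. Given an active cell $C_i$ at time $t_i>s$ that meets $C$, let $t_{i+1}<t_i$ be the latest time at which some active cell $C_{i+1}$ meets $C\cap C_i$. Then $t_{i+1}\ge s$, and equality forces $C_{i+1}=C$. So the chain ends at $C$.

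The set $Q=C\cap C_i\cap C_{i+1}$ is a slice of order $6m$, and $t_{i+1},t_i$ are consecutive visits of each of its points. Sum the second estimate in (7) over $Q$, and apply (1) to each row. By (5), the matrix $M$ of $C_i$ and the matrix $M^+$ of $C_{i+1}$ differ by $O(E\tau_{t_{i+1},t_i})$. Summing the resulting changes of $\kappa$ along the chain counts each $\tau_j$ at most twice. This proves (8).

Put $\beta=\sqrt\lambda$. Taking $C$ to be the cell at time 0 shows that every active cell satisfies
$$|\kappa|+|ab|\lesssim\beta^2E^2.\tag{9}$$

**Step 4: following one point.** Define
$$U_r(x)=\frac{(G_r)_{01}\,p_r^1}{W_r'^0},\qquad V_r(x)=\frac{(G_r)_{10}\,p_r^0}{W_r'^1}.$$
These start at zero and change only at visits. At a visit $t\ge1$ with parameters $a,b$,
$$U_t=\frac{a\,p_{t-1}^1}{W_{t-1}'^0},\qquad V_t=\frac{b\,p_{t-1}^0}{W_{t-1}'^1}.\tag{10}$$
By (6), the column sums of $G_r$ are $1+O(E\tau_{s,r})$, and therefore
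$$D_r^1=W_r'^1V_r-W_r'^0U_r+O(Z).\tag{11}$$

Let $s<t$ be consecutive visits, and write $\delta U=U_t-U_{t-1}$, and similarly for other quantities. The label-1 coordinate of the first estimate in (7) gives
$$W_{t-1}'^1\,\delta V-W_{t-1}'^0\,\delta U=O(\zeta).\tag{12}$$
With $G=G_{t-1}$, we have $ab=\kappa(M_t)(1-a)(1-b)$ and $G_{01}G_{10}=\kappa(M_s)G_{00}G_{11}$. The two cells intersect at $x$, so (6), (8) and (9) give
$$|ab-G_{01}G_{10}|\lesssim E^2\tau_{s,t}+\beta^2E^2\big(|a-G_{01}|+|b-G_{10}|\big).$$
Multiply by $p_{t-1}^0p_{t-1}^1/(W_{t-1}'^0W_{t-1}'^1)$ and use $\zeta\ge E\mu\tau_{s,t}$. This yields
$$|\delta(UV)|\lesssim E\mu\zeta+\beta E\mu\big(|\delta U|+|\delta V|\big).\tag{13}$$

Set $\Gamma(x)=\beta E\mu(x)+Z(x)/\beta$, so that $\sum_x\Gamma(x)\lesssim\beta E$.

*Claim A. If $s$ is a visit of $x$ and every visit in $[s,r]$ has $|b|\le\beta E$, then $|V_r|\lesssim\beta E\mu$ and $|U_r-U_s|\lesssim\Gamma$.*

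The bound on $V$ holds throughout $[s,r]$ by (10). If $\mu(x)=0$ then $U=V=0$, so assume $\mu(x)>0$. Consider a visit $t\in(s,r]$ with $\max(|U_{t-1}|,|U_t|)>K\beta E\mu$, and let $\zeta$ be as in (7) for this visit and the preceding one. We have
$$\delta(UV)=U_{t-1}\delta V+V_t\delta U=U_t\delta V+V_{t-1}\delta U.$$
Use whichever identity contains the larger $U$. Together with (12) and (13), it gives $K|\delta V|\lesssim\zeta/\beta+|\delta V|$. For a large enough $K=(B/\gamma)^{O(1)}$, this implies $|\delta V|\lesssim\zeta/\beta$, and then $|\delta U|\lesssim\zeta/\beta$.

Hence $\operatorname{sign}(U)(|U|-K\beta E\mu)_+$ changes by $O(\zeta/\beta)$ at such visits, and it is unchanged at all others. The values of $\zeta$ sum to at most $2Z$. This proves Claim A.

**Step 5: the type of error cannot switch.**

*Claim B. For a large enough $K_1=(B/\gamma)^{O(1)}$, suppose an active cell $C$ at time $s$ has $|a|\ge K_1\beta E$. Then $C$, and every later active cell that meets $C$, has $|b|\le\beta E$.*

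For $C$ itself this follows from (9). Suppose $t>s$ is the first time that an active cell $C'$ meeting $C$ has parameters $a',b'$ with $|b'|>\beta E$. By (9), $|a'|\lesssim\beta E$.

For $x\in C\cap C'$, equation (10) and Claim A give $|U_t|+|V_{t-1}|\lesssim\beta E\mu$ and $U_{t-1}=U_s+O(\Gamma)$. Substituting into (12) and using (10),
$$a\,\frac{p_{s-1}^1}{W_{s-1}'^0}+b'\,\frac{p_{t-1}^0}{W_{t-1}'^0}=O(\Gamma).$$
For every $r$ we have $p_r^0/W_r'^0=p_0'^0-D_r^0/W_r'^0$. So replacing $t-1$ by $s-1$ in the second term costs $O(|b'|E)=O(E^2)$ after summing over $x$. Multiplying by $W_{s-1}'^0(x)$, we obtain
$$\sum_{x\in C\cap C'}|a\,p_{s-1}^1+b'p_{s-1}^0|\lesssim\beta E+E^2\lesssim\beta E .$$
By (1), $|a|\lesssim\beta E$, with a constant that does not depend on $K_1$. For large $K_1$ this is a contradiction, which proves Claim B.

Exchanging the two labels exchanges $(a,U)$ with $(b,V)$. So both claims also hold with these roles reversed.

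**Step 6: conclusion.** Fix $x$, and let $j$ be its first visit with $\max(|a|,|b|)\ge K_1\beta E$. Before time $j$, or at all times if there is no such visit, (10) gives $|U|+|V|\lesssim\beta E\mu$.

If $j$ exists, assume by symmetry that $|a|\ge K_1\beta E$ there. By Claim B, all visits from $j$ onward have $|b|\le\beta E$. Thus $|V_j|\lesssim\beta E\mu$, and (12) gives $|U_j|\lesssim\Gamma$. Claim A then gives $|U_T|+|V_T|\lesssim\Gamma$.

In either case, (11) gives $|D_T^1(x)|\lesssim\Gamma(x)$. Since $\varepsilon_T\le\lambda^2E$,
$$E\le2\sum_x|D_T^1(x)|+\varepsilon_T\lesssim\beta E .$$
This is the required contradiction. ∎

### B.2 Proof of Theorem 2

Constants here depend only on $m$. Let $k=6m$ and $\ell=2k+1$. Define
$$z(u)=\sum_iu_i-k,\qquad\mathcal U=\{u\in\{0,1\}^\ell: z(u)\in\{0,1\}\}.$$
Let $\nu$ be uniform on $\mathcal U$ and take $f=z$. The two values of $z$ are equally likely, and both remain possible after any $k$ bits are fixed.

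Let $\operatorname{sp}(s)=\log(1+e^s)$, applied coordinatewise to vectors. For $\theta=(\theta_0,\theta_1)$, put
$$P[\theta](u,y)=\nu(u)e^{y\theta_z-\operatorname{sp}(\theta_z)},\qquad\eta_z=\operatorname{sp}'(\theta_z),\qquad g(\theta)=\eta_1-\eta_0.$$
Then $\operatorname{acc}(P[\theta])=(1+g(\theta))/2$. All parameters below stay in a fixed compact convex set on which $g>0$.

**Step 1: moving $\theta$ by one-feature shifts.** For $\alpha\in\mathbb R^2$, let
$$S_i[\alpha](u)=\sum_{j\le i}\Big(\frac{\alpha_0}\ell+(\alpha_1-\alpha_0)\Big(u_j-\frac k\ell\Big)\Big).$$
Then $S_0[\alpha]=0$ and $S_\ell[\alpha]=\alpha_z$. A *round* with increment $\alpha$ consists of the $\ell$ distributions proportional to
$$P[\theta]\exp\big(yS_i[\alpha]-S_i[\operatorname{sp}(\theta+\alpha)-\operatorname{sp}(\theta)]\big),\qquad i=1,\dots,\ell.$$
Step $i$ depends only on $(u_i,y)$, and the round ends at $P[\theta+\alpha]$. Before normalization, the feature marginal at step $i$ is $\nu e^{F_i}$, where
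$$F_i=\operatorname{sp}(\theta_z+S_i[\alpha])-\operatorname{sp}(\theta_z)-S_i[\operatorname{sp}(\theta+\alpha)-\operatorname{sp}(\theta)].$$
This vanishes at $\alpha=0$, and its linear part in $\alpha$ is $g(\theta)\,S_i[(z\alpha_0,(z-1)\alpha_1)]$.

Substitute $\alpha=\bar\alpha/g(\theta)$. The linear part in $\bar\alpha$ no longer depends on $\theta$, so by smoothness $\partial_\theta F_i=O(|\bar\alpha|^2)$.

Now let one stream use increment $\alpha$ at $\theta$, and let the other use $\alpha g(\theta)/g(\theta')$ at $\theta'=\theta+\xi$. Throughout the round, the log-ratio of their normalized feature marginals is
$$O(|\alpha|^2|\xi|).\tag{14}$$
The difference of parameters is updated by
$$\xi\leftarrow\xi-\alpha\langle\nabla\log g(\theta),\xi\rangle+O(|\alpha||\xi|^2).\tag{15}$$

**Step 2: a loop that amplifies $\xi$.** Write $\theta=(\omega-\varphi,\omega+\varphi)$. Move $(\omega,\varphi)$ around the rectangle
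$$(0,1)\to(0,2)\to(\omega_*,2)\to(\omega_*,1)\to(0,1),$$
using $N$ equal rounds on each side. By (15) and Grönwall's inequality, for a small starting value $\xi_{\rm in}$, the vector $\xi$ follows the linear equation
$$\mathrm d\xi=-\langle\nabla\log g,\xi\rangle\,\mathrm d\theta$$
around the loop, with error $O(|\xi_{\rm in}|/N+|\xi_{\rm in}|^2)$.

To solve this equation, write $\xi_z=b/\eta_z-a/(1-\eta_z)$. This change of variables is invertible because $\eta_0\ne\eta_1$. It gives $\langle\nabla\log g,\xi\rangle=-(a+b)$, and the equation becomes
$$\mathrm db-b\,\mathrm d\theta_z=e^{\theta_z}(\mathrm da+a\,\mathrm d\theta_z),\qquad z=0,1.$$
Equivalently, $\mathrm d(ae^{\theta_z})=\mathrm db-b\,\mathrm d\theta_z$, or $\mathrm d(be^{-\theta_z})=\mathrm da+a\,\mathrm d\theta_z$. Subtract the case $z=0$ from the case $z=1$ in each form. For $\zeta=(ae^\omega,be^{-\omega})^\top\sinh\varphi$, this gives
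$$\mathrm d\zeta=-K_\omega\zeta\,\frac{\mathrm d\varphi}{\sinh\varphi},\qquad K_\omega=\begin{pmatrix}0&e^\omega\\e^{-\omega}&0\end{pmatrix}.$$

Let $\iota=\int_1^2\mathrm d\varphi/\sinh\varphi$. One loop multiplies $\zeta$ by $H=e^{\iota K_{\omega_*}}e^{-\iota K_0}$. Since $K_\omega^2=I$ and $\operatorname{tr}K_\omega=0$,
$$\det H=1,\qquad\operatorname{tr}H=2\cosh^2\iota-2\sinh^2\iota\,\cosh\omega_*.$$
Fix $\omega_*$ with $\operatorname{tr}H<-5$. Then one eigenvalue has modulus above 4 and the other has modulus below $1/4$.

Measure $\xi$ in the maximum norm of the corresponding eigenbasis. Choose $N_0$ large and $c_0$ small so that, for $N\ge N_0$ and $|\xi_{\rm in}|\le c_0$, the error over a loop is at most $|\xi_{\rm in}|$. If the expanding coordinate is the larger one at the start of a loop, it is then also the larger one at the end. Moreover, $|\xi|$ grows by a factor between 3 and a constant.

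**Step 3: the schedule.** Both streams start at the corner $(0,1)$. In an initial round, the first stays fixed and the second moves by an expanding eigenvector of norm $\varepsilon$. For loop $j$, which starts from $\xi_j$, use
$$N_j=\big\lceil N_0\sqrt{|\xi_j|/\varepsilon}\,\big\rceil.$$
The log-ratio of the feature marginals is $O(\varepsilon)$ during the initial round, and by (14) also at all later times.

Set $E=c_1\min\{1,T^2\varepsilon\}$ for a small constant $c_1$. Then $E\ge\varepsilon$ when $T\ge T_0$ and $\varepsilon$ is small. Let the final loop be the first one that starts with $|\xi_j|\ge E$. It has $|\xi_j|=O(E)\le c_0$. Since $|\xi_j|$ grows geometrically, the total number of steps is $O(\sqrt{E/\varepsilon})$. This is at most $T$ when $c_1$ is small, and it is also $O(\varepsilon^{-1/2})$.

On the last side of the final loop, the solution $\zeta$ of the linear equation is constant and has norm of order $E$. To first order,
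$$g(\theta')-g(\theta)=-g(\theta)\,\frac{\zeta_1e^{-\omega}+\zeta_2e^{\omega}}{\sinh1}.$$
The linear forms at $\omega=0$ and $\omega=\omega_*$ are independent, so one of them has size of order $E$. The error is $O((1/N_0+c_0)E)$, which is negligible for suitable $N_0$ and $c_0$. Stop at that corner, and hold both streams fixed until time $T$. The accuracies then differ by order $E$.

**Step 4: admissibility.** On a slice of order $k$, the confusion table of $P[\theta]$ has columns $\pi_z(1-\eta_z,\eta_z)^\top$, with each $\pi_z$ bounded below. So its smallest singular value is at least some $2\gamma_0>0$, uniformly over the rectangle.

Every distribution constructed above is within a pointwise factor $1+O(1/N_0+c_0)$ of such a $P[\theta]$. For suitable $N_0$ and $c_0$, both streams are therefore $\gamma_0$-regular and have constant overlap. Rescaling $\varepsilon$ by a constant completes the proof. ∎

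### B.3 Proof of Theorem 3

The following lemma is a standard form of the test between convex hypotheses [12]. We include a proof for completeness.

**Lemma 7.** *Let $H,H'$ be nonempty compact convex sets of tuples $(q_0,\dots,q_T)$ of distributions on finite sets. Suppose $\sum_t\|q_t-q_t'\|_1^2\ge\rho$ for all $q\in H$ and $q'\in H'$. Given $n$ independent samples from each component, some test errs with probability at most $e^{-n\rho/32}$ on $H\cup H'$.*

*Proof.* Replace each sample by a uniformly random point with probability $1/2$. This preserves convexity, halves $\ell_1$ distances and makes all probabilities positive.

In the transformed sets, choose $q,q'$ to maximize $\prod_t\alpha_t$, where $\alpha_t=\sum\sqrt{q_tq_t'}$. For any tuple $p$ in the transformed $H$, first-order optimality gives
$$\sum_{t=0}^T\alpha_t^{-1}\,\mathbb E_{p_t}\sqrt{q_t'/q_t}\le T+1.$$
By the AM–GM inequality, $\prod_t\mathbb E_{p_t}\sqrt{q_t'/q_t}\le\prod_t\alpha_t$. By Markov's inequality, the likelihood ratio test of $q$ against $q'$ errs under $p$ with probability at most $\prod_t\alpha_t^n$. The same argument applies to $H'$. Finally, $\alpha_t\le1-\|q_t-q_t'\|_1^2/8$. ∎

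Again let $\lesssim$ and $O(\cdot)$ hide powers of $B/\gamma$. Both errors in the theorem are always $O(B)$, so we may assume $T\le n$. There are at most $(dv+1)^{6m}$ slices of order $6m$, and
$$|\mathcal W|\le\big(d^m(4nT\log B+1)^{2v^m}\big)^T.$$
Hence
$$\Lambda\lesssim T(m\log d+v^m\log n)+\log(1/\delta).\tag{16}$$
We may also assume that $r+1/n$ is less than a small absolute multiple of $\gamma$, since otherwise the claimed bound is trivial.

Round the true log-weights toward zero on the grid. This gives $W^\circ\in\mathcal W$ with $|\log(W_t^\circ/W_t)|\le1/n$. By Hoeffding's inequality, $P_0$ is plausible with probability at least $1-\delta/2$. Condition on a first half of the source sample for which this holds. Then the true tuple of data distributions lies in $H_{W^\circ}$.

By Lemma 7, $W^\circ$ wins all of its tests, except with probability $|\mathcal W|e^{-\Lambda}\le\delta/4$. On this event $\widehat W$ was not tested against $W^\circ$. So there are tuples $(Q_0,q_1,\dots,q_T)\in H_{W^\circ}$ and $(Q_0',q_1',\dots,q_T')\in H_{\widehat W}$ at squared distance less than $32\Lambda/n$.

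Define $Q_t\propto W_t^\circ Q_0$ and $Q_t'\propto\widehat W_tQ_0'$. Summing the constraints defining $H_W$ shows that the normalizing constants lie in $[e^{-1/n},e^{1/n}]$. So these are $m$-SJS streams with overlap $4B$, and their feature marginals are within $O(1/n)$ of $q_t$ and $q_t'$.

Both $Q_0$ and $P_0$ are plausible. Hence the confusion tables of $Q_t$ and $P_t$ differ entrywise by at most an absolute multiple of $r+1/n$, and $(Q_t)$ is $\gamma/2$-regular.

Hölder's inequality gives $(\sum_t\sqrt{\varepsilon_t})^2\le(T+1)^{3/2}(\sum_t\varepsilon_t^2)^{1/2}$. Theorem 1 therefore yields
$$\max_t\|Q_t-Q_t'\|_1\lesssim T^{3/2}\sqrt{\Lambda/n+T/n^2}.$$
By the triangle inequality,
$$\mathbb E_{Q_0}|W_t^\circ-\widehat W_t|\lesssim\|Q_t-Q_t'\|_1+\|Q_0-Q_0'\|_1+1/n.$$
The function $|W_t^\circ-\widehat W_t|$ belongs to $\Phi$, so replacing $Q_0$ by $P_0$ costs at most $2r$. Replacing $W^\circ$ by $W$ costs $O(1/n)$. Plausibility of $P_0$, applied with $C=\mathcal X$, also gives
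$$|\widehat\Delta_t-\Delta_t|\le\mathbb E_{P_0}|\widehat W_t-W_t|+4r.$$
Substituting (16) proves the theorem. ∎

### B.4 Proof of Theorem 4

The marginal discrepancies in Theorem 2 could be detected by pooling evidence over time. We cancel them on average, using small extra shifts on randomly chosen features. Constants depend only on $m$.

**Step 1: extra features.** Let $\mathbf e_u\in\mathbb R^{\mathcal U}$ be the unit vector at $u$. Let $\Omega_u$ be the set of tuples $(s_1,\dots,s_\ell)$ of *shares* $s_i\in\{-2,\dots,2\}^{\mathcal U}$ with $\sum_is_i=\mathbf e_u$.

Consider the point $(\mathbf e_u,0,\dots,0)$. Moving one unit in any coordinate between the first share and another share, in either direction, stays in $\Omega_u$. These moves span all directions of its affine hull. So the point is in the relative interior of the convex hull of $\Omega_u$. It is therefore the mean of some distribution $Q_u$ with full support on $\Omega_u$.

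Since $\ell=2k+1$, any values of $k$ shares can be completed to an element of $\Omega_u$, for every $u$. Their probability under $Q_u$ is thus bounded below.

Let $J=\lfloor d/\ell^2\rfloor$. To *lift* a distribution of $(u,y)$, draw $J$ blocks $(s_{j,1},\dots,s_{j,\ell})$ from $Q_u$, independently given $(u,y)$. The features are all pairs $(u_i,s_{j,i'})$, padded with constants to dimension $d$. Each takes at most $v_0=2\cdot5^{|\mathcal U|}$ values. Let $\mathcal X$ be the set of feature vectors that can occur, and keep $f=z(u)$.

A slice of order $k$ fixes at most $k$ bits and $k$ shares. So Step 4 of B.2 applies to the lifted distributions, with a smaller $\gamma_0$. It also applies to perturbations of them by a pointwise factor $1+O(\varepsilon)$.

**Step 2: two hypotheses.** For a small constant $c_2$, put
$$\varepsilon^2=c_2\,\frac{\log(1+J/T)}n .$$
Take the streams $(P_t),(P_t')$ of B.2, with horizon $\lfloor T/\ell\rfloor$. They stop changing after $T'\le T/\ell$ steps, and $T'=O(\varepsilon^{-1/2})$. Define
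$$\psi_t(u)=\log\frac{P_t(u)}{P_t'(u)}=O(\varepsilon),\qquad P_t''=e^{\psi_t}P_t',\qquad\phi_t=\psi_t-\psi_{t-1}\in\mathbb R^{\mathcal U}.$$
Then $P_t''$ has the same feature marginal as $P_t$, and its accuracy is within $O(\varepsilon)$ of that of $P_t'$.

Both hypotheses start from the lift of $P_0$. Each replaces step $t$ by $\ell$ steps.

- *Null.* Apply $w_t$, then make $\ell-1$ trivial steps. All $\ell$ distributions equal the lift of $P_t$.
- *Alternative.* Choose a block $j$ uniformly, independently for each $t$. First multiply by $w_t'\exp\langle\phi_t,s_{j,1}\rangle$. Then multiply by $\exp\langle\phi_t,s_{j,i}\rangle$ for $i=2,\dots,\ell$. Normalize after each step.

Every step depends on the label and one feature. Because the shares sum to $\mathbf e_u$, the alternative ends these $\ell$ steps at the lift of $P_t''$, whichever block was chosen. Pad both hypotheses with trivial steps up to time $T$.

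All of these streams lie in $\mathcal S(m,B_0,\gamma_0)$. For large $T$ and small $c_2$, the two hypotheses have values of $\Delta_T$ that differ by order $\min\{1,T^2\varepsilon\}$.

**Step 3: the hypotheses cannot be distinguished.** At the $i$th of the $\ell$ steps replacing step $t$, the feature likelihood ratio of the alternative with block $j$ against the null is
$$L_{j,i}\propto\exp\langle\phi_t,\ s_{j,1}+\dots+s_{j,i}-\mathbf e_u\rangle .$$
Take expectations under the null. The exponent is $O(\varepsilon)$ and has mean zero given $u$. Hence
$$\mathbb EL_{j,i}=1,\qquad L_{j,i}=1+O(\varepsilon),\qquad\mathbb E[L_{j,i}\mid u]=1+O(\varepsilon^2).$$
The blocks are independent and identically distributed given $u$. So $\mathbb EL_{j,i}^2=1+O(\varepsilon^2)$, while for $j\ne j'$,
$$\mathbb E[L_{j,i}L_{j',i}]=1+\operatorname{Var}\big(\mathbb E[L_{j,i}\mid u]\big)=1+O(\varepsilon^4).$$

Under both hypotheses, the data for different $t$ are independent. The $\chi^2$ divergence of the mixed alternative from the null therefore satisfies
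$$1+\chi^2\le\Big(e^{Cn\varepsilon^4}+\frac{e^{Cn\varepsilon^2}-1}J\Big)^{T'}\le\exp\Big(CT'n\varepsilon^4+\frac TJ\big((1+J/T)^{Cc_2}-1\big)\Big).$$
The second term in the exponent is at most $Cc_2$ when $Cc_2\le1$. The first is $O(n\varepsilon^{7/2})$, which is $O(c_2^{7/4})$ because $\log d\le n^{1/3}$.

For small $c_2$, the total variation distance is thus at most $1/3$. Under one of the two hypotheses, any estimator then misses $\Delta_T$ by half the separation with probability at least $1/3$. By averaging, the same holds for some single stream. Finally, $\log(1+J/T)$ is at least a constant times $\log(1+d/T)$. ∎

### B.5 Proof of Proposition 5

Take $T$ independent Bernoulli$(1/3)$ bits and $6m+1$ independent uniform bits. Let $f$ be the parity of the uniform bits, and let $\mathcal E$ be the event that more than half of the first $T$ bits equal one.

In the first source, $y=f(x)$ with probability $0.9$ at every $x$. In the second, this probability is $0.7$ on $\mathcal E$ and $0.9$ elsewhere. In both streams, step $t$ reweights bit $t$ to Bernoulli$(2/3)$. The feature marginals therefore agree.

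Each slice of order $6m$ has mass at least $3^{-6m}$. On it, $f$ is uniform and independent of $\mathcal E$. So its confusion table has smallest singular value at least $0.2\cdot3^{-6m}$.

Hoeffding's inequality gives $P_0(\mathcal E)\le e^{-T/18}$ and $P_T(\mathcal E)\ge1-e^{-T/18}$. The first bound controls the distance between the sources. By the second, the final accuracies differ by $0.2\,P_T(\mathcal E)\ge0.1$. ∎

### B.6 Proof of Theorem 6

Constants depend on $L,\tau,m,v,B,\gamma$. Let $\varepsilon=C\sqrt{\log(d/\delta)/n}$. We may assume $\varepsilon$ is small.

Choose any $m$-SJS window $(P_r')$, with step weights in $[1/B,B]$, that satisfies (a) and matches the empirical probabilities of all events $\{x\in Q,\ f(x)=j\}$ to within $\varepsilon$. Here $Q$ ranges over slices of order $2\tau m$, at all times in the window. Output $\operatorname{acc}(P_\tau')$. By Hoeffding's inequality, the true window qualifies with probability at least $1-\delta$. Assume that it does.

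Partition $\mathcal X$ into cells by fixing all features shifted in either window. There are at most $2\tau m$ such features, and all weights are constant on each cell. Let $A_r,A_r'$ be the two confusion tables on a cell at time $r$.

For $r\in\{s,t\}$, row $j$ of $R_rA_r$ is $\mathbf 1^\top A_{r-j}$. So $R_rA_r=R_r'A_r'+O(\varepsilon)$. By (a) and (b), $R_r'$ has a bounded inverse. Put $M_r=R_r'^{-1}R_r$. Then
$$A_r'=M_rA_r+O(\varepsilon).$$
The matrix $M_r$ is bounded, has a bounded inverse, and depends on at most $2(L-1)m$ features. Its columns sum to one, because $R_r$ and $R_r'$ both have first row $\mathbf 1^\top$.

Let $F,F'$ be the diagonal matrices of weights accumulated from time $s$ to time $t$. Since $A_t=FA_s$ and $A_t'=F'A_s'$, we get $M_tF=F'M_s+O(\varepsilon)$. Eliminating $F_i'$ between columns $y\ne y'$ of row $i$ gives
$$M_t(i,y)M_s(i,y')\,\frac{F_y}{F_{y'}}=M_t(i,y')M_s(i,y)+O(\varepsilon).$$
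Each cell lies in a slice of order $4(L-1)m$ on which $M_s$ and $M_t$ are constant. By (c), the ratio $F_y/F_{y'}$ varies by at least $\gamma$ on that slice. Hence $M_t(i,y)M_s(i,y')=O(\varepsilon)$, and so $M_s(i,y)M_s(i,y')=O(\varepsilon)$.

Because $M_s$ has a bounded inverse, each row has one entry bounded away from zero, and its other entries are $O(\varepsilon)$. For the same reason, the large entries lie in distinct columns. The column sums then give $M_s=\Pi+O(\varepsilon)$ for a permutation matrix $\Pi$, so $A_s'=\Pi A_s+O(\varepsilon)$.

If $\Pi\ne I$, condition (a) for the two windows gives both
$$\operatorname{tr}A_s'\le\operatorname{tr}A_s-\gamma+O(\varepsilon)\qquad\text{and}\qquad\operatorname{tr}A_s\le\operatorname{tr}A_s'-\gamma+O(\varepsilon),$$
which is impossible. So $A_s'=A_s+O(\varepsilon)$.

Finally, let $\omega,\omega'$ be the row vectors of weights accumulated from time $s$ to time $\tau$. Matching at time $\tau$ gives $\omega A_s=\omega'A_s'+O(\varepsilon)$. By (a), $\omega'=\omega+O(\varepsilon)$, and thus $A_\tau'=A_\tau+O(\varepsilon)$. Summing the traces over at most $v^{2\tau m}$ cells proves the theorem. ∎
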